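\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\qval}{qval}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\QSZK}{\mathsf{QSZK}}
\newcommand{\QCMA}{\mathsf{QCMA}}
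\newcommand{\pg}{p_{\mathrm{guess}}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}

\begin{document}

\title{Discriminating three quantum states is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, given circuits preparing three mixed quantum states, it is $\PSPACE$-complete to estimate the optimal probability of telling them apart to inverse-polynomial additive error. This holds even for well-conditioned states supplied with block encodings, for which Chebyshev moment matching estimates the spectra and the pairwise trace distances in quantum polynomial time.

At the same accuracy, we classify every fixed finite decision problem with rational payoffs. With at most two essential actions, the optimal payoff is determined by the spectrum of one linear combination of the states. With three or more, estimating it is $\PSPACE$-complete. The hard case includes discriminating two states with the option to abstain.

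We also prove $\PSPACE$-completeness for the accessible information of six states and for the conditional min-entropy of one qubit. Two-message quantum interactive proofs with inverse-polynomial gap capture $\PSPACE$ even when the prover sends a single trit or a single qubit. With oracle access to the matrix entries, estimating the three-state value to error $\eps$ requires $2^{\eps^{-\Omega(1)}}$ quantum queries.
\end{abstract}

\tableofcontents

\section{Introduction}

Many basic properties of a quantum state depend only on its eigenvalues, and we now understand well how to estimate them. Bakshi, Singh, and Tan~\cite{BST26} recover the spectrum from Chebyshev moments using a number of copies that matches Wang's lower bound~\cite{Wang26}. They ask whether their method reaches quantities that depend on the relative position of different eigenbases. Chen, Gao, and Wang~\cite{CGW26} have since shown that the trace distance has the same copy complexity as the spectrum.

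The trace distance is a special case, however, because it is still a function of the spectrum of one matrix, namely $\rho-\sigma$. It measures performance in the simplest \emph{decision problem}. In a general decision problem, we receive one of several states, measure it, choose an action, and collect a payoff. For two actions, Helstrom~\cite{Hel69} showed that an optimal measurement is a spectral projection of a linear combination of the states. For three or more, the optimum is the value of a semidefinite program~\cite{Hol73,YKL75} with no known general formula. One then usually settles for an approximation, such as the pretty good measurement~\cite{BK02}.

The absence of a formula does not rule out an algorithm as efficient as the spectral ones. To test this, we describe the states by circuits, so that the semidefinite program has exponential size. Table~\ref{tab:prior} lists what is known in this model. The two spectral problems there are complete for quantum statistical zero knowledge ($\QSZK$). The two $\PSPACE$-complete problems optimize over a many-qubit input or output. As far as we know, the only hardness known for three states is inherited from two.

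\begin{table}[ht]
\centering
\small
\begin{tabular}{ll}
\toprule
\textbf{Problem, with circuits as input} & \textbf{Complexity}\\
\midrule
Are two states close or far in trace distance? & $\QSZK$-complete~\cite{Wat02}\\
Which of two states has larger entropy? & $\QSZK$-complete~\cite{BaST10}\\
Are two channels close or far in diamond distance? & $\PSPACE$-complete~\cite{RW05,JJUW11}\\
Value of a two-message proof with a many-qubit answer & $\PSPACE$-complete~\cite{JUW09,Liu26}\\
\midrule
Optimal probability of discriminating three states & $\PSPACE$-complete (Theorem~\ref{thm:three})\\
\bottomrule
\end{tabular}
\caption{Earlier results and ours. The first four rows hold with a constant promise gap. The last row has an inverse-polynomial gap.}
\label{tab:prior}
\end{table}

This leads to a computational version of the question in~\cite{BST26}.
\begin{quote}
\centering
\emph{Which quantum decision problems are as easy as estimating a spectrum?}
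\end{quote}

\subsection{Our results}

Throughout, \emph{estimating} a quantity $F$ refers to the following promise problem. The input consists of circuits preparing mixed states on $\log_2 d$ qubits, a rational threshold $\theta$, and an integer $1/\eps$ in unary. The task is to decide whether $F\geq\theta+\eps$ or $F\leq\theta-\eps$. Hardness is under deterministic polynomial-time many-one reductions.

We call an instance \emph{flat} if it also supplies block encodings of the rescaled states $d\rho_i$ with polynomial normalization (Definition~\ref{def:flat}). On flat instances, Chebyshev moment matching estimates the eigenvalue distribution of any fixed real linear combination of the $d\rho_i$ in quantum polynomial time. Our first result concerns
\[
 \pg(\rho_1,\rho_2,\rho_3)=\max_{\text{POVM }M}\ \frac13\sum_{a=1}^3\tr(M_a\rho_a).
\]

\begin{theorem}[Three-state discrimination]\label{thm:three}
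Estimating $\pg(\rho_1,\rho_2,\rho_3)$ is $\PSPACE$-complete. It remains hard on flat instances with $I/(2d)\preceq\rho_a\preceq 2I/d$ for every $a$.
\end{theorem}

\begin{remark}\label{rem:circuits}
On flat instances, passing from two states to three thus raises the complexity from within $\BQP$ to $\PSPACE$. Near-optimal measurements are affected as well. Unless $\QCMA=\PSPACE$, no polynomial in the input length bounds the size of a measurement circuit that achieves $\pg-\eps$ on these instances.
\end{remark}

The same jump occurs in every decision problem. A \emph{decision problem} on $k$ states is a finite set $u$ of distinct payoff vectors $u_a\in\mathbb Q^k$, one for each action $a$. We absorb the prior into the payoffs and scale them so that $\|u_a\|_1\leq1$. The optimal payoff is
\[
 \Opt_u(\rho_1,\ldots,\rho_k)=\max_{\text{POVM }M}\ \sum_a\sum_{i=1}^k u_a(i)\tr(M_a\rho_i).
\]
An action $a$ is \emph{essential} if it is the unique maximizer of $\langle u_a,p\rangle$ for some vector $p$ with positive entries.

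\begin{theorem}[Dichotomy for decision problems]\label{thm:dichotomy}
Fix a decision problem $u$.
\begin{enumerate}
\item If $u$ has at most two essential actions, then $\Opt_u$ is a constant plus the trace norm of a fixed linear combination of the states. Estimating it on flat instances is in $\BQP$.
\item If $u$ has at least three essential actions, then estimating $\Opt_u$ is $\PSPACE$-complete, even on flat instances.
\end{enumerate}
\end{theorem}

\begin{remark}
Two states already suffice for hardness. Suppose that a correct guess earns $1$, a wrong guess costs a fixed rational $c$, and abstaining earns $0$. For $0\leq c\leq 1$, abstaining is useless and the trace distance determines the optimal payoff. For every $c>1$, estimating the optimal payoff is $\PSPACE$-complete. So, unless $\BQP=\PSPACE$, no polynomial-time extension of moment matching handles all operational properties of a pair of flat states.
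\end{remark}

Our reductions also apply to two standard information measures. The accessible information $\Iacc$ of an ensemble is the largest mutual information between the label of the state and a measurement outcome. The conditional min-entropy $H_{\min}(A|B)$ measures how well a channel on $B$ can produce a maximally entangled state with $A$~\cite{KRS09}. Their counterparts, the Holevo information and the conditional von Neumann entropy, are determined by spectra.

\begin{theorem}[Information measures]\label{thm:information}
Estimating each of the following is $\PSPACE$-complete:
\begin{enumerate}
\item the accessible information of six equally likely states;
\item the conditional min-entropy $H_{\min}(A|B)$, where $A$ is one qubit.
\end{enumerate}
\end{theorem}

State discrimination is an interactive proof in which the prover says very little. Goldreich, Vadhan, and Wigderson~\cite{GVW02} proved strong limitations on such \emph{laconic} provers in the classical setting. Beigi, Shor, and Watrous~\cite{BSW11} showed that a question made of random bits, followed by an answer of logarithmically many qubits, gives only $\BQP$. Hu and Liu~\cite{HL26} study short answers to quantum questions, including questions made of halves of EPR pairs~\cite{KLN19}.

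\begin{theorem}[One-symbol answers]\label{thm:laconic}
A language is in $\PSPACE$ if and only if it has a two-message quantum interactive proof, with inverse-polynomial gap between completeness and soundness, in which the verifier sends halves of EPR pairs and the prover answers with one classical trit. The same holds with one qubit in place of the trit.
\end{theorem}

\begin{remark}
Liu~\cite{Liu26} proved that two messages, the first consisting of EPR halves, suffice for $\PSPACE$ when the answer has polynomial length. The new content of Theorem~\ref{thm:laconic} is the size of the answer. It cannot be reduced further unless $\BQP=\PSPACE$. With a one-bit answer, the acceptance probability is given by~\eqref{eq:helstrom} for two block-encoded matrices, and Fact~\ref{fact:spectral} estimates it.
\end{remark}

In the query model, the separation from spectral quantities is unconditional. A \emph{row oracle} for a matrix returns the nonzero entries of a requested row, and may be queried in superposition.

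\begin{theorem}[Query lower bound]\label{thm:query}
There is a constant $c>0$ such that the following holds for all sufficiently small $\eps$. Approximating $\pg(\rho_1,\rho_2,\rho_3)$ to error $\eps$ with probability $2/3$ requires $2^{\eps^{-c}}$ quantum queries to row oracles for the matrices $d\rho_a$. This holds for states on $\poly(1/\eps)$ qubits with $I/(2d)\preceq\rho_a\preceq2I/d$ and with $\poly(1/\eps)$ nonzero entries per row.
\end{theorem}

For the same states, $\poly(1/\eps)$ queries suffice to estimate the spectra and the pairwise trace distances.

\section{Technical overview}

All our reductions work with one quantity. For Hermitian matrices $H_1,\ldots,H_k$, let
\[
 \val(H)=\max_{\text{POVM }M}\sum_a\tr(M_aH_a)=\min\{\tr Y: Y\succeq H_a\text{ for all }a\}.
\]
We bound it from below by exhibiting a measurement and from above by exhibiting a matrix $Y$.

\subsection{Exact covers as measurements}

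Suppose that a set $\Omega$ is partitioned into blocks. Choosing a Hadamard basis inside each block gives an orthonormal basis of $\C^\Omega$. Now fix a family of allowed blocks, and reward a measurement for using Hadamard vectors of allowed blocks. A partition into allowed blocks earns the full reward. In the other direction, suppose that some bounded weight function has nonnegative sum on every allowed block but negative mean on $\Omega$. It then yields a diagonal matrix $Y$ certifying that the reward is noticeably smaller.

We obtain a hard covering problem from the arithmetization behind $\mathsf{IP}=\PSPACE$~\cite{LFKN92,Sha92,She92}. Elements of $\Omega$ are claims about the value of a polynomial at a point. A block represents one step of the computation along an axis-parallel line. As in the work of Ito, Kobayashi, and Matsumoto on no-signaling provers~\cite{IKM09}, local consistency between steps is enough for soundness.

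There are exponentially many blocks, but an outcome need not say on which line its block lies. It names only the step, a cubic polynomial, and a Hadamard vector. This leaves polynomially many outcomes.

\subsection{Spreading a measurement along a path}

The main step replaces $k$ outcomes by three, with only a polynomial loss in accuracy. Write a POVM as a telescoping sum, $M_j=S_{j-1}-S_j$, with $S_0=I$ and $S_k=0$. On edge $j$ of a path, place the matrix
\[
 N_j=\begin{pmatrix}\kappa^2I+S_{j-1}&-\kappa^2I\\-\kappa^2I&\kappa^2I-S_j\end{pmatrix}.
\]
Its four blocks sum to $M_j$, and it is positive semidefinite when $M_j\succeq\kappa^{-2}I$. When we add these matrices along the path, the unknown $S_j$ cancel. After a fixed change of normalization, the $N_j$ therefore form a POVM. Each outcome now lives on its own edge, and we merge outcomes whose indices agree modulo three.

Merging could allow better measurements than those we started with. It does not, because edges with the same index modulo three have no adjacent endpoints. A single block-tridiagonal matrix then restricts correctly to all three classes, and serves as the dual certificate. The argument fails modulo two, as it must.

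\subsection{From three outcomes to the other problems}

With two states, the three payoff operators cannot be chosen freely, since one action lies between the other two. Here we encode the hard instance in a small perturbation of a pair of states. To second order, the optimal payoff is a least-squares problem with a semidefinite constraint. Weights at four widely separated scales force its solution to be nearly block diagonal, which recovers the constraints $Y\succeq H_a$. Convex geometry then embeds this two-state problem in every decision problem with three essential actions.

For a qubit output, we use the fact that tracing out the qubit erases coherence between vectors tagged with orthogonal qubit states. Two bases of the qubit thus leave room for two free POVM elements. For accessible information, we encode a bit in one of three Pauli bases and let the hard states hint at the basis. To first order, the best strategy is to guess the basis and then read the bit.

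\section{Discussion and outlook}

\paragraph{How much accuracy is needed?}
Our reductions produce inverse-polynomial gaps with large exponents, and we make no hardness claim at constant accuracy. It would be interesting to find the best exponent in Theorem~\ref{thm:query}. Our results concern time and queries. They do not settle the questions about copy complexity posed in~\cite{BST26}.

\paragraph{Infinitely many actions.}
Theorem~\ref{thm:dichotomy} does not extend as stated to a continuum of actions. For example, the fidelity is an optimum over measurements that has a spectral formula. Which measured divergences are easy on flat instances? In particular, is the accessible information already hard for two states?

\paragraph{Spectra of states that are not flat.}
When eigenvalues range over many scales, polynomial approximation needs exponential degree. Spectral problems then become $\QSZK$-hard. Our reductions need three actions and give no further hardness for them. Can these problems be placed in a class believed to be smaller than $\PSPACE$, such as the counting hierarchy?

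\section{Preliminaries}

We write $\|\cdot\|$, $\|\cdot\|_{\mathrm{HS}}$, and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt, and trace norms of a matrix. A POVM is a finite list of positive semidefinite matrices summing to $I$. Entropies are in bits. In a matrix product, a matrix on one tensor factor acts as the identity on the others.

\begin{definition}[Value]
For Hermitian matrices $H=(H_1,\ldots,H_k)$ on $\C^d$, and a Hermitian matrix $K$ on $\C^2\otimes\C^d$, set
\begin{align*}
 \val(H)&=\max\Big\{\sum_a\tr(M_aH_a):M\text{ is a POVM}\Big\}=\min\{\tr Y:Y\succeq H_a\text{ for all }a\},\\
 \qval(K)&=\max\{\tr(JK):J\succeq0,\ \tr_1J=I\}=\min\{\tr Y:I_2\otimes Y\succeq K\},
\end{align*}
where $\tr_1$ traces out the qubit.
\end{definition}

The equalities are semidefinite duality~\cite{Hol73,YKL75,KRS09}. If $A$ is a qubit, then $H_{\min}(A|B)=-\log_2\qval(\rho_{AB})$ by definition.

The value is positively homogeneous and additive under direct sums. It does not change if we repeat an entry of $H$. Adding a common matrix to every $H_a$ adds its trace to the value. For two outcomes,
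\begin{equation}\label{eq:helstrom}
 \val(H_1,H_2)=\tfrac12\tr(H_1+H_2)+\tfrac12\|H_1-H_2\|_1 .
\end{equation}
Optimal solutions satisfy $(Y-H_a)M_a=0$. Summing over $a$ gives $Y=\sum_aH_aM_a$, so
\begin{equation}\label{eq:dualnorm}
 \|Y\|\leq\sum_a\|H_a\|.
\end{equation}

The next lemma lets measurement operators sum to a matrix other than $I$.

\begin{lemma}[Change of normalization]\label{lem:normalize}
Let $R$ be a square matrix, $G=RR^\dagger$, and $H'_a=R^\dagger H_aR$.
\begin{enumerate}
\item If $N_a\succeq0$ and $\sum_aN_a=G$, then $\val(H')\geq\sum_a\tr(N_aH_a)$.
\item If $Z\succeq H_a$ for all $a$, then $\val(H')\leq\tr(GZ)$.
\end{enumerate}
Similarly, $\tr(NK)\leq\qval(R^\dagger KR)\leq\tr(GZ)$ whenever $N\succeq0$, $\tr_1N=G$, and $I_2\otimes Z\succeq K$.
\end{lemma}

\begin{proof}
Let $R^+$ be the pseudoinverse and $\Pi$ the projector onto $\ker R$. The matrices $M_a=R^+N_a(R^+)^\dagger$ sum to $I-\Pi$. Add $\Pi$ to one of them. The range of $N_a$ lies in that of $R$, so $RM_aR^\dagger=N_a$. This proves the lower bound. For $\qval$, use $J=R^+N(R^+)^\dagger+|0\rangle\langle0|\otimes\Pi$. Both upper bounds follow by taking $Y=R^\dagger ZR$.
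\end{proof}

We enforce support conditions through finite penalties.

\begin{lemma}[Penalty]\label{lem:penalty}
Let $D$ be Hermitian with $\|D\|\leq b$, and let $\Pi$ be a projector with $\Pi D\Pi\succeq0$. If $\xi>0$ and $\Lambda\geq b+b^2/\xi$, then $D+\xi I+\Lambda(I-\Pi)\succeq0$.
\end{lemma}

\begin{proof}
For a vector $v$, let $x=\|\Pi v\|$ and $y=\|(I-\Pi)v\|$. The quadratic form at $v$ is at least $\xi x^2-2bxy+(\Lambda-b)y^2\geq0$.
\end{proof}

\begin{definition}[Block encodings and flat instances]\label{def:flat}
A \emph{block encoding} of a matrix $H$, with normalization $\alpha$ and error $\delta$, is a unitary circuit whose upper-left block $B$ satisfies $\|\alpha B-H\|\leq\delta$. An instance is \emph{flat} if it includes block encodings of all $d\rho_i$ with error at most $\eps/10$ and with $\alpha$ given in unary.

A matrix depending on the input of a reduction is \emph{encodable} if, for every $s$, a block encoding with error $2^{-s}$ can be constructed in time polynomial in $s$ and the input length. Its normalization must be polynomial in the input length.
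\end{definition}

\begin{fact}[Block-encoding arithmetic~\cite{GSLW19}]\label{fact:encode}
A Hermitian matrix of polynomial norm is encodable if the nonzero entries of any row can be listed in polynomial time. Sums, products, and tensor products of a constant number of encodable matrices are encodable. If $G$ is encodable and $G\succeq I/4$, then $G^{1/2}$ is encodable.
\end{fact}

Suppose that $S$ is an encodable $d\times d$ matrix with $\tr(SS^\dagger)\geq d/\poly$. We can prepare $SS^\dagger/\tr(SS^\dagger)$ by applying the block encoding to $I/d$ and repeating until its ancillas return to zero. The errors in all such circuits can be made smaller than $2^{-s}$ for any polynomial $s$. They affect neither our gaps nor our eigenvalue bounds, and we omit them.

\begin{fact}[Spectra from Chebyshev moments]\label{fact:spectral}
Given a block encoding of a Hermitian $d\times d$ matrix $H$ with normalization $\alpha$, one can estimate its eigenvalue distribution to Wasserstein-$1$ distance $\eps$ in quantum polynomial time, with $\poly(\alpha/\eps)$ uses of the encoding. In particular, one can estimate $\|H\|_1/d$ to error $\eps$.
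\end{fact}

Indeed, $j$ uses of the encoding give a block encoding of the Chebyshev polynomial $T_j(H/\alpha)$~\cite{GSLW19}. A Hadamard test on $I/d$ estimates its normalized trace. Matching the first $O(\alpha/\eps)$ of these moments recovers the distribution~\cite{BKM22,MMRS25}.

\begin{fact}[\cite{KW00,JJUW11}]\label{fact:qip}
Every promise problem with a quantum interactive proof whose completeness and soundness differ by an inverse polynomial is in $\PSPACE$.
\end{fact}

Thresholds that are efficiently computable from the input cause no difficulty here, since mixing the verifier with a biased coin centers them at $1/2$.

\section{Hardness with polynomially many outcomes}\label{sec:cover}

\paragraph{Setup.}
Fix quantifiers $\mathsf Q_1,\ldots,\mathsf Q_m\in\{\forall,\exists\}$. Let $T+1$ be the least power of two exceeding $m(m+1)$, and put $q=8(T+1)$. Let $f\in\F_q[x_1,\ldots,x_m]$ have degree at most three in each variable and map $\{0,1\}^m$ to $\{0,1\}$. We consider the sentence
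\begin{equation}\label{eq:sentence}
 \mathsf Q_1x_1\in\{0,1\}\ \cdots\ \mathsf Q_mx_m\in\{0,1\}:\quad f(x)=1 .
\end{equation}

Deciding such sentences is $\PSPACE$-hard, with $f$ computable in polynomial time. To see this, start from a quantified CNF formula. Replace the occurrences of each variable $x$ by fresh innermost existential variables $y_1,\ldots,y_s$, and add the implications $x\to y_1\to\cdots\to y_s\to x$. Every variable now occurs at most three times. Take $f=\prod_C\big(1-\prod_{\ell\in C}(1-\ell)\big)$, where $C$ ranges over clauses and a literal $\ell$ is read as $x_i$ or $1-x_i$.

\begin{proposition}[Projectors from a sentence]\label{prop:cover}
There are fewer than $q^7$ projectors $P_j$ with rational entries, each of rank $q^{m-1}$, in dimension $d_0=(T+1)q^{m+1}$, such that
\[
 \val(P)=d_0\ \text{ if \eqref{eq:sentence} is true},\qquad
 \val(P)\leq(1-2q^{-4})\,d_0\ \text{ if it is false}.
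\]
Any row of any $P_j$ can be computed in time $\poly(m)$ with at most $q$ evaluations of $f$.
\end{proposition}

\begin{proof}
\emph{Arithmetization.}
We use Shen's operators~\cite{She92} on a univariate polynomial $g$:
\[
 (\mathsf Lg)(r)=(1-r)g(0)+rg(1),\quad
 (\mathsf Ag)(r)=g(0)g(1),\quad
 (\mathsf Eg)(r)=1-(1-g(0))(1-g(1)).
\]
Start with $f_0=f$. For $i=m,\ldots,1$, apply $\mathsf L$ in each of the $m$ variables. Then apply $\mathsf A$ or $\mathsf E$ in $x_i$, according to whether $\mathsf Q_i$ is $\forall$ or $\exists$. At the end, pad with further applications of $\mathsf L$ to reach $T$ steps. Step $t$ applies an operator $\mathsf O_t$ in a variable $x_{i_t}$, and turns $f_{t-1}$ into $f_t$.

The operator $\mathsf L$ preserves values on $\{0,1\}^m$ and increases no individual degree. The other two operators are applied only to multilinear polynomials. Hence each $f_t$ has individual degrees at most three. The last polynomial $f_T$ is the constant $1$ if the sentence is true, and $0$ otherwise.

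\medskip\noindent\emph{Blocks.}
Let $\Omega=\mathbb Z_{T+1}\times\F_q^m\times\F_q$, so that $|\Omega|=d_0$. Think of $(t,x,a)$ as the claim $f_t(x)=a$.

At a step $1\leq t\leq T$, we allow every univariate polynomial $g$ of degree at most three, and put $o_{t,g}(x)=(\mathsf O_tg)(x_{i_t})$. We close the cycle with a step $t=0$, for which $t-1$ means $T$. At this step we set $i_0=1$, allow only $g=1$, and put $o_{0,1}(x)=f_0(x)$.

For a step $t$, an allowed $g$, and a line $\lambda\subseteq\F_q^m$ parallel to axis $i_t$, define
\[
 B(t,g,\lambda)=\{(t-1,x,a):x\in\lambda,\ a\neq g(x_{i_t})\}\ \cup\ \{(t,x,o_{t,g}(x)):x\in\lambda\}.
\]
This block has $q^2$ elements. Order them lexicographically, and let $\phi_{t,g,\lambda,h}$, for $h\in[q^2]$, be the Hadamard basis supported on the block. Its nonzero entries are $\pm1/q$. Set
\[
 P_{t,g,h}=\sum_\lambda\phi_{t,g,\lambda,h}\,\phi_{t,g,\lambda,h}^\top .
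\]
For fixed $(t,g)$, the blocks on different lines are disjoint. So $P_{t,g,h}$ is a projector of rank $q^{m-1}$, and each of its rows involves at most one block. There are $(Tq^4+1)q^2<q^7$ projectors.

\medskip\noindent\emph{True sentences.}
For each $t$ and $\lambda$, choose $g$ to be the restriction of $f_{t-1}$ to $\lambda$. This is allowed at $t=0$ because $f_T=1$. With this choice, $o_{t,g}=f_t$ on $\lambda$.

A correct claim $(t,x,a)$ then lies in exactly one chosen block, from step $t$. An incorrect claim lies in exactly one, from step $t+1$. The chosen blocks therefore partition $\Omega$, and their Hadamard vectors form an orthonormal basis. Measuring in this basis and reporting $(t,g,h)$ attains $d_0$. No measurement does better, since $P_{t,g,h}\preceq I$.

\medskip\noindent\emph{False sentences.}
Now $f_T=0$. Define
\[
 w(t,x,a)=\mathbf 1[a=f_t(x)]-\frac1q+b_t,\qquad
 b_t=\begin{cases}4/(q(q-1)),&0\leq t<T,\\-1/q,&t=T.\end{cases}
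\]
Then $|w|\leq1$. Since $q-1\geq8T$, the mean of $w$ on $\Omega$ is
\begin{equation}\label{eq:mean}
 \frac1{T+1}\left(\frac{4T}{q(q-1)}-\frac1q\right)\leq-\frac1{2q(T+1)}=-\frac4{q^2}.
\end{equation}

We claim that $w$ has nonnegative sum on every block $B(t,g,\lambda)$. Let $n_{\rm in}$ count the points $x\in\lambda$ with $g(x_{i_t})=f_{t-1}(x)$. Let $n_{\rm out}$ count those with $o_{t,g}(x)=f_t(x)$. The block contains $q-n_{\rm in}+n_{\rm out}$ correct claims, so the sum is
\[
 n_{\rm out}-n_{\rm in}+q(q-1)b_{t-1}+qb_t .
\]
Suppose $t\geq1$. If $g$ is the restriction of $f_{t-1}$, then $n_{\rm in}=n_{\rm out}=q$. Otherwise the degree bound gives $n_{\rm in}\leq3$. In both cases the sum is at least $-3+4-1=0$. If $t=0$, then $n_{\rm in}=0$ and $n_{\rm out}=q$, so the sum is at least $q-(q-1)>0$. This proves the claim.

Let $Y$ be diagonal with entries $(1-q^{-2}w)^{-1}$. By the claim, every Hadamard vector $\phi$ of every block satisfies $\phi^\top Y^{-1}\phi\leq1$. Equivalently, the restriction of $Y$ to that block dominates $\phi\phi^\top$. The blocks within one projector are disjoint, so $Y\succeq P_{t,g,h}$. Finally, $(1-y)^{-1}\leq1+y+2y^2$ for $|y|\leq1/2$, and~\eqref{eq:mean} gives
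\[
 \tr Y\leq(1-4q^{-4}+2q^{-4})\,d_0.\qedhere
\]
\end{proof}

\section{From many outcomes to three}\label{sec:path}

The reduction in this section applies to arbitrary bounded payoff operators.

\begin{proposition}[Three outcomes suffice]\label{prop:path}
Let $k\geq3$, and let $1/\delta$ be a positive integer. In time $\poly(k/\delta)$ one can compute symmetric integer matrices $B_{a,j}$ of size $k+1$ and norm $\poly(k/\delta)$ with the following property. For every $d$ and all $0\preceq H_1,\ldots,H_k\preceq I_d$, the three matrices
\[
 H'_a=B_{a,0}\otimes I+\sum_{j=1}^kB_{a,j}\otimes H_j,\qquad a=1,2,3,
\]
satisfy $|\val(H')-\val(H)|\leq\delta d$.
\end{proposition}

We will write a tridiagonal matrix as a sum of positive semidefinite matrices supported on edges. Decompositions of this kind are classical~\cite{AHMR88}. Here we use their non-uniqueness to store a POVM.

\begin{lemma}[Edge matrices]\label{lem:edge}
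If $0\preceq S\preceq I$ and $S-S'\succeq\kappa^{-2}I$, then
\[
 \begin{pmatrix}\kappa^2I+S&-\kappa^2I\\-\kappa^2I&\kappa^2I-S'\end{pmatrix}\succeq0.
\]
\end{lemma}

\begin{proof}
The quadratic form at $(v+h,v)$ is
\[
 \kappa^2\|h\|^2+\langle v+h,S(v+h)\rangle-\langle v,S'v\rangle
 \geq\kappa^2\|h\|^2-2\|h\|\|v\|+\kappa^{-2}\|v\|^2\geq0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Regard the basis $e_0,\ldots,e_k$ of $\C^{k+1}$ as the vertices of a path. Edge $j$ joins $e_{j-1}$ to $e_j$ and has color $j$ modulo three. Put $s_j=e_{j-1}+e_j$, $t_j=e_{j-1}-e_j$, and $\kappa=\lceil\sqrt{k/\delta}\,\rceil$. Let $R$ have columns $e_0,\kappa t_1,\ldots,\kappa t_k$, so that
\[
 G=RR^\top=e_0e_0^\top+\kappa^2\sum_{j=1}^kt_jt_j^\top .
\]
Let $\Pi_a$ project onto the endpoints of the edges of color $a$. With $\xi=\delta/\tr G$ and $\Lambda=4k+16k^2/\xi$, define
\[
 K_a=\sum_{j\equiv a}s_js_j^\top\otimes H_j-\Lambda(I-\Pi_a)\otimes I,\qquad H'_a=R^\top K_aR .
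\]
These matrices have the required form.

\medskip\noindent\emph{Lower bound.}
Let $M^*$ be an optimal POVM for $H$, and put $M_j=(1-k\kappa^{-2})M^*_j+\kappa^{-2}I$. This is a POVM with payoff at least $\val(H)-\delta d$. Set $S_j=\sum_{i>j}M_i$ and
\[
 N_j=\kappa^2t_jt_j^\top\otimes I+e_{j-1}e_{j-1}^\top\otimes S_{j-1}-e_je_j^\top\otimes S_j .
\]
Lemma~\ref{lem:edge} gives $N_j\succeq0$. Since $S_0=I$ and $S_k=0$, we have $\sum_jN_j=G\otimes I$. Also $s_j^\top N_js_j=M_j$.

Edges of one color are disjoint, so $\tr(N_jK_a)=\tr(M_jH_j)$ whenever $j\equiv a$. Applying Lemma~\ref{lem:normalize} to the three sums $\sum_{j\equiv a}N_j$ gives $\val(H')\geq\val(H)-\delta d$.

\medskip\noindent\emph{Upper bound.}
Let $Y$ be dual optimal for $H$, so $\|Y\|\leq k$ by~\eqref{eq:dualnorm}. Let $A$ have entries $A_{ij}=\mathbf 1[|i-j|\leq1]$. Distinct edges of one color have no adjacent endpoints. Hence
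\[
 \Pi_aA\Pi_a=\sum_{j\equiv a}s_js_j^\top .
\]
It follows that $D_a=A\otimes Y-\sum_{j\equiv a}s_js_j^\top\otimes H_j$ satisfies
\[
 \Pi_aD_a\Pi_a=\sum_{j\equiv a}s_js_j^\top\otimes(Y-H_j)\succeq0,\qquad\|D_a\|\leq3k+2\leq4k .
\]
By Lemma~\ref{lem:penalty}, $A\otimes Y+\xi I\succeq K_a$ for all three colors. Since $t_j^\top At_j=0$, we have $\tr(GA)=1$. Lemma~\ref{lem:normalize} now gives
\[
 \val(H')\leq\tr(GA)\tr Y+\xi d\tr G=\val(H)+\delta d.\qedhere
\]
\end{proof}

\begin{corollary}[Hard triples]\label{cor:triple}
In the setup of Section~\ref{sec:cover}, there are traceless rational symmetric matrices $H_1,H_2,H_3$ of norm at most one, on $\log_2d=\poly(m)$ qubits, and rationals $\theta$ and $1/\poly(m)\leq\gamma\leq1$, such that
\[
 \val(H)/d\geq\theta+\gamma\ \text{ if \eqref{eq:sentence} is true},\qquad
 \val(H)/d\leq\theta-\gamma\ \text{ if it is false}.
\]
The numbers $d,\theta,\gamma$ depend only on $m$ and are computable in time $\poly(m)$. Any row of $H_a$ can be computed in time $\poly(m)$ with $\poly(m)$ evaluations of $f$.
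\end{corollary}

\begin{proof}
Repeat projectors from Proposition~\ref{prop:cover} until there are $k=q^7-1$ of them. Apply Proposition~\ref{prop:path} with $\delta=q^{-4}/2$. The resulting triple $H'$ has dimension $d'=q^7d_0$. Its value is at least $(1-\frac12q^{-4})d_0$ for a true sentence and at most $(1-\frac32q^{-4})d_0$ for a false one.

Every projector has trace $q^{m-1}$, so the traces $\tr H'_a$ depend only on $m$ and are efficiently computable. Replace $H'_a$ by $H'_a\oplus(-\tr H'_a/d')I_{d'}$. This makes the matrices traceless and adds the known number $\max_a(-\tr H'_a)$ to the value. Finally, divide by an integer $\poly(m)$ bound on their norms.
\end{proof}

\section{Reductions from three outcomes}\label{sec:reductions}

Throughout this section, $H_1,H_2,H_3$ are traceless Hermitian $d\times d$ matrices of norm at most one. We fix an optimal POVM $M$ and an optimal dual matrix $Y$. Thus $\tr Y=\val(H)$, and $\|Y\|\leq3$ by~\eqref{eq:dualnorm}.

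\subsection{Two states with the option to abstain}

For positive semidefinite matrices $\sigma_1,\sigma_2$, write
\[
 V_c(\sigma_1,\sigma_2)=\val(0,\ \sigma_1-c\sigma_2,\ \sigma_2-c\sigma_1).
\]
Fix an integer $\kappa\geq5$. Let $h_1,\ldots,h_4$ be the Hadamard basis of $\C^4$, with entries $\pm1/2$, and put $H_4=H_3$. On $\C^4\otimes\C^d$, define
\[
 Q=\sum_{a=1}^4h_ah_a^\top\otimes H_a,\qquad
 W=\diag(1,\kappa,\kappa^2,\kappa^3)\otimes I,\qquad A=W^4,
\]
and let $C=\kappa^{-2}W^{-1}(I+Q/\kappa)W^{-1}$. Then $0\preceq C\preceq2\kappa^{-2}I$. On two copies of this space, set
\begin{equation}\label{eq:pair}
 G=\begin{pmatrix}I-C&I\\I&2I\end{pmatrix},\qquad
 \sigma_1=G^{1/2}(A\oplus0)G^{1/2},\qquad
 \sigma_2=G^{1/2}(0\oplus A)G^{1/2}.
\end{equation}
The least eigenvalue of $G$ is at least $(3-\sqrt5)/2-2/25>1/4$. Because the $H_a$ are traceless,
\[
 \tr\sigma_1=\tr A-\tr(AC)=\tr A-\kappa^{-2}\tr W^2,\qquad\tr\sigma_2=2\tr A .
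\]
Both traces depend only on $\kappa$ and $d$.

\begin{proposition}[Abstention]\label{prop:abstain}
For every $c\geq42\kappa^{30}$, the matrices in~\eqref{eq:pair} satisfy
\[
 \Big|V_c(\sigma_1,\sigma_2)-\big(\tr\sigma_1-4\kappa^{-4}d-8\kappa^{-5}\val(H)\big)\Big|\leq100\kappa^{-6}d .
\]
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:normalize} with $R=G^{1/2}$ and the payoff operators
\[
 K_0=0,\qquad K_1=A\oplus(-cA),\qquad K_2=(-cA)\oplus A .
\]

\noindent\emph{Lower bound.}
Let $F=\kappa^{-2}W^{-1}(I+I_4\otimes Y/\kappa)W^{-1}$, which commutes with $W$. Since $I_4\otimes Y\succeq Q$, we have $C\preceq F\preceq2\kappa^{-2}I$. The matrices
\[
 N_0=\begin{pmatrix}I-F&I\\I&(I-F)^{-1}\end{pmatrix},\qquad
 N_1=(F-C)\oplus0,\qquad N_2=0\oplus\big(2I-(I-F)^{-1}\big)
\]
are positive semidefinite and sum to $G$. Using $(I-F)^{-1}=I+F+F^2(I-F)^{-1}$, their payoff is
\[
 \tr\sigma_1-\tr\big(AF^2(I-F)^{-1}\big).
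\]
Now $\tr(AF^2)=4\kappa^{-4}\tr\big((I+Y/\kappa)^2\big)$. This is at most $16\kappa^{-4}d$. It is also at most
\[
 4\kappa^{-4}d+8\kappa^{-5}\val(H)+36\kappa^{-6}d .
\]
The factor $(I-F)^{-1}\preceq(1+4\kappa^{-2})I$ adds at most $64\kappa^{-6}d$. This proves the lower bound.

\medskip\noindent\emph{Upper bound.}
Let $X=4\sum_{a=1}^3h_ah_a^\top\otimes M_a\succeq0$. Each $d\times d$ block $X_{jl}$ is a signed sum of the $M_a$. Hence
\[
 X_{jj}=I,\qquad\|X_{jl}\|\leq1,\qquad\tr(XQ)=4\val(H).
\]
Write $w_j=\kappa^{j-1}$, and define a Hermitian matrix $E$ by
\[
 E_{jl}=\frac{2\kappa^{-2}w_jw_l}{w_j^4+w_l^4}\,X_{jl}.
\]
Then $AE+EA=2\kappa^{-2}WXW$, and $\|E\|\leq4\kappa^{-2}\leq1$. With $L=I+E$, put
\[
 Z=\begin{pmatrix}LAL&-LA\\-AL&A\end{pmatrix}=\begin{pmatrix}L\\-I\end{pmatrix}A\begin{pmatrix}L&-I\end{pmatrix}\succeq0 .
\]
Both diagonal blocks dominate $A$, since $LAL=A+2\kappa^{-2}WXW+EAE$.

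The matrices $Z-(A\oplus0)$ and $Z-(0\oplus A)$ have norm at most $6\kappa^{12}$. Apply Lemma~\ref{lem:penalty} to each, with $\xi=\kappa^{-6}$ and $\Lambda=c$. Since $A\succeq I$, we find that $Z+\kappa^{-6}I$ dominates $K_0$, $K_1$, and $K_2$. As $\tr G\leq12d$,
\[
 V_c\leq\tr(GZ)+12\kappa^{-6}d=\tr A+\tr(EAE)-\tr(CLAL)+12\kappa^{-6}d .
\]
We bound the two middle terms. First,
\[
 \tr(EAE)=\kappa^{-4}\sum_{j,l}\frac{2w_j^2w_l^2}{w_j^4+w_l^4}\|X_{jl}\|_{\mathrm{HS}}^2\leq4\kappa^{-4}d+24\kappa^{-6}d,
\]
because each of the twelve off-diagonal weights is at most $2\kappa^{-2}$. Second, $C\succeq0$ gives
\[
 \tr(CLAL)\geq\tr(CA)+2\kappa^{-4}\tr\big((I+Q/\kappa)X\big)=\tr(CA)+8\kappa^{-4}d+8\kappa^{-5}\val(H).
\]
Together these prove the upper bound, with error $36\kappa^{-6}d$.
\end{proof}

\subsection{One output qubit}

\begin{proposition}[Qubit output]\label{prop:qubit}
For every integer $\kappa\geq1$ there are Hermitian matrices $B_0,\ldots,B_3$ on $\C^2\otimes\C^4$ such that $K=B_0\otimes I+\sum_aB_a\otimes H_a$ satisfies
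\[
 |\qval(K)-\val(H)|\leq\kappa^{-2}d .
\]
The $B_a$ depend only on $\kappa$, have norm $\poly(\kappa)$, and are efficiently computable to any precision.
\end{proposition}

\begin{proof}
Let $p_1,m_1,p_2,m_2$ be an orthonormal basis of $\R^4$. Define a second one by
\[
 b_{2a-1}=(p_a+m_a)/\sqrt2,\qquad b_{2a}=(p_a-m_a)/\sqrt2,\qquad a=1,2.
\]
Let $\psi_1,\ldots,\psi_4$ be $|0\rangle,|1\rangle,|+\rangle,|-\rangle$, and define an isometry by $Vb_l=\psi_l\otimes b_l$. The map
\[
 \Phi(N)=\tr_1(VNV^\dagger)=V^\dagger(I_2\otimes N)V
\]
multiplies entry $(j,l)$, in the basis $b$, by $\langle\psi_j,\psi_l\rangle$. It is self-adjoint, and it erases exactly the entries with $\{j,l\}=\{1,2\}$ or $\{3,4\}$. In particular, it annihilates
\[
 \Delta_a=p_ap_a^\top-m_am_a^\top=b_{2a-1}b_{2a}^\top+b_{2a}b_{2a-1}^\top,\qquad a=1,2 .
\]

Put $p_3=m_1+m_2$ and $t=m_1-m_2$. Let $N_0=m_1m_1^\top+\kappa^2tt^\top$ and $G=\Phi(N_0)\succeq0$. For a penalty $\Lambda$ chosen below, define
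\[
 K_0=\sum_{a=1}^3p_ap_a^\top\otimes H_a,\qquad
 K_1=VK_0V^\dagger-\Lambda(I-VV^\dagger)\otimes I,\qquad K=G^{1/2}K_1G^{1/2}.
\]

\noindent\emph{Lower bound.}
Let $M'=(1-\kappa^{-2})M+\kappa^{-2}(0,0,I)$. Its payoff is at least $\val(H)-\kappa^{-2}d$. Set
\[
 N=N_0\otimes I+\Delta_1\otimes M'_1+\Delta_2\otimes M'_2 .
\]
This is the direct sum of $M'_1$, $M'_2$, and the matrix of Lemma~\ref{lem:edge} with $S=I-M'_1$ and $S'=M'_2$. Hence $N\succeq0$. Moreover, $\tr_1(VNV^\dagger)=G\otimes I$, and $p_a^\top Np_a=M'_a$ for $a=1,2,3$. Lemma~\ref{lem:normalize} gives $\qval(K)\geq\tr(NK_0)=\sum_a\tr(M'_aH_a)$.

\medskip\noindent\emph{Upper bound.}
Let $A'=\sum_{a=1}^3p_ap_a^\top$. We have $b_1^\top A'b_2=b_3^\top A'b_4=\frac12-\frac12=0$. So $A'=\Phi(A)$ for a fixed real symmetric matrix $A$. The matrix $D=I_2\otimes A\otimes Y-VK_0V^\dagger$ has norm $O(1)$, and
\[
 V^\dagger DV=\sum_ap_ap_a^\top\otimes(Y-H_a)\succeq0 .
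\]
Take $\xi=1/(\kappa^2\tr G)$. For a suitable $\Lambda=O(\kappa^4)$, Lemma~\ref{lem:penalty} gives $I_2\otimes(A\otimes Y+\xi I)\succeq K_1$. Since $\tr(GA)=\tr(N_0A')=1$, Lemma~\ref{lem:normalize} gives $\qval(K)\leq\val(H)+\kappa^{-2}d$.
\end{proof}

\subsection{Accessible information}

Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the Pauli matrices. For $0<\eta\leq1/2$, consider the six equally likely states
\begin{equation}\label{eq:six}
 \rho_{a,s}=\frac{I+s\Sigma_a}2\otimes\frac{I+\eta H_a}d,\qquad a\in\{1,2,3\},\quad s\in\{-1,1\}.
\end{equation}
Hiding a bit in an unknown basis is the idea behind locking~\cite{DHLST04}. At $\eta=0$, the following statement is the entropic uncertainty relation of S\'anchez~\cite{San93}. We need its first-order variation.

\begin{proposition}[Six states]\label{prop:six}
The ensemble~\eqref{eq:six} satisfies
\[
 \Iacc=\frac13+\frac{\eta}{3d}\val(H)+O(\eta^2),
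\]
with a universal implied constant.
\end{proposition}

\begin{proof}
For a measurement with outcome $y$, write $I(a,s:y)=I(a:y)+I(s:y\mid a)$.

For the lower bound, measure $M$ on the second factor to obtain $a'$, and then measure $\Sigma_{a'}$. The result equals $s$ if $a'=a$, and is independent of $s$ otherwise. Thus $I(s:y\mid a)=\Pr[a'=a]=\frac13+\frac\eta{3d}\val(H)$.

For the upper bound, take any POVM with nonzero elements $E_y$, and put $\pi_y=\tr E_y/(2d)$. Fix $y$, write $\langle\cdot\rangle$ for expectation in the state $E_y/\tr E_y$, and set
\[
 r_a=\langle\Sigma_a\otimes I\rangle,\qquad g_a=\langle I\otimes H_a\rangle,\qquad z_a=\langle\Sigma_a\otimes H_a\rangle-r_ag_a .
\]
We have $\sum_ar_a^2\leq1$ and $|g_a|\leq1$. The Cauchy--Schwarz inequality for covariances gives $|z_a|\leq\sqrt{1-r_a^2}$. The joint distribution is
\[
 \Pr[a,s,y]=\frac{\pi_y}6(1+\eta g_a)(1+s\tilde r_a),\qquad\tilde r_a=r_a+\frac{\eta z_a}{1+\eta g_a}\in[-1,1].
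\]

The law of $(a,y)$ has $\chi^2$-divergence at most $\eta^2$ from the product distribution $\pi_y/3$. Hence $I(a:y)=O(\eta^2)$. The other term is
\begin{equation}\label{eq:conditional}
 I(s:y\mid a)=\sum_y\frac{\pi_y}3\sum_a(1+\eta g_a)\psi(\tilde r_a),\qquad
 \psi(r)=\sum_{j\geq1}\frac{r^{2j}}{2j(2j-1)\ln2}.
\end{equation}
Here $\psi(r)$ is one minus the entropy of a sign with mean $r$. Its coefficients sum to one, and the first is less than $3/4$. So $\psi(r)\leq\bar\psi(r):=\frac34r^2+\frac14r^4$ on $[-1,1]$.

Let $a^*=a^*(y)$ maximize $r_a^2$, and put $\mu=1-r_{a^*}^2$. Then $\sum_{a\neq a^*}r_a^2\leq\mu$, which gives
\[
 \sum_a\bar\psi(r_a)\leq1-\frac\mu4,\qquad
 \sum_ag_a\bar\psi(r_a)\leq g_{a^*}+3\mu,\qquad
 |r_az_a|\leq\sqrt\mu\quad\text{for all }a .
\]
On $[-1,1]$ we have $|\bar\psi'(r)|\leq\frac52|r|$ and $|\bar\psi''(r)|\leq\frac92$. Since $|\tilde r_a-r_a|\leq2\eta|z_a|$, Taylor's theorem gives $\bar\psi(\tilde r_a)\leq\bar\psi(r_a)+5\eta\sqrt\mu+9\eta^2$. Therefore
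\[
 \sum_a(1+\eta g_a)\psi(\tilde r_a)\leq1+\eta g_{a^*}-\frac\mu4+O(\eta\sqrt\mu+\eta^2)\leq1+\eta g_{a^*}+O(\eta^2).
\]
Grouping the outcomes by $a^*(y)$ gives a three-outcome POVM, so
\[
 \sum_y\pi_yg_{a^*(y)}\leq\frac{\val(I_2\otimes H)}{2d}=\frac{\val(H)}d .
\]
Substituting into~\eqref{eq:conditional} completes the proof.
\end{proof}

\section{Proofs of the main theorems}

In each hardness proof, $H,d,\theta,\gamma$ come from Corollary~\ref{cor:triple}. When $f$ is computable in polynomial time, the $H_a$ are encodable by Fact~\ref{fact:encode}.

\subsection{Proof of Theorems~\ref{thm:three} and~\ref{thm:dichotomy}}

\paragraph{Membership in $\PSPACE$.}
A verifier chooses $i$ uniformly, sends $\rho_i$, receives an action $a$, and accepts with probability $(1+u_a(i))/2$. The maximum acceptance probability is $\frac12+\frac1{2k}\Opt_u$. Fact~\ref{fact:qip} applies. Three-state discrimination is the case $u_a=e_a/3$.

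\paragraph{Three states.}
Let $\rho_a=(I+H_a/3)/d$. These states have eigenvalues in $[2/(3d),4/(3d)]$. Both $d\rho_a$ and its square root are encodable, so we can construct a flat instance. Moreover,
\begin{equation}\label{eq:pguess}
 \pg(\rho_1,\rho_2,\rho_3)=\frac13+\frac{\val(H)}{9d}.
\end{equation}
This proves Theorem~\ref{thm:three}.

For Remark~\ref{rem:circuits}, a polynomial-size circuit achieving $\pg-\eps$ would serve as a classical witness. Its success probability can be estimated by sampling, and no circuit exceeds $\pg$. This would place a $\PSPACE$-hard problem in $\QCMA$.

\paragraph{Deleting actions.}
Write $\varphi(p)=\max_a\langle u_a,p\rangle$, and extend $\Opt_u$ to unnormalized positive semidefinite matrices. Suppose that $\omega_i=\sum_lp^{(l)}_i\sigma_l$ with $\sigma_l\succeq0$. Suppose also that the maximum defining $\varphi$ is attained within a set $S$ of actions everywhere on the convex hull of the $p^{(l)}$. We claim that the other actions can be deleted without changing $\Opt_u(\omega)$.

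Fix an action $b$. By the minimax theorem, there is a convex combination $\bar u$ of $\{u_a:a\in S\}$ with $\langle\bar u-u_b,p^{(l)}\rangle\geq0$ for all $l$. Hence $\sum_iu_b(i)\omega_i\preceq\sum_i\bar u(i)\omega_i$. The dual constraint for $b$ is therefore redundant, as claimed.

\paragraph{At most two essential actions.}
At a generic positive vector the maximizing action is unique. By continuity, essential actions attain $\varphi$ on the whole nonnegative orthant. Taking the $p^{(l)}$ to be the standard basis, we may delete all other actions. We do so from now on.

If at most two actions remain, then~\eqref{eq:helstrom} gives the stated formula. Fact~\ref{fact:spectral} evaluates it on flat instances.

\paragraph{Three essential actions on a line.}
Now suppose that at least three actions remain. Each is the unique maximizer on a nonempty open region of the positive orthant. No three payoff vectors are collinear, since the middle one would not be essential. Triple ties therefore lie in finitely many subspaces of codimension two.

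A generic rational segment between two regions avoids these subspaces. It contains a rational point $z$ at which exactly two actions are optimal. Choose a rational point in a third region, off the hyperplane where those two actions tie. The line through this point and $z$ meets three regions.

Along this line, $\varphi$ has two consecutive breakpoints $v,w$, both rational with positive entries. Label actions so that $1$ is optimal just before $v$, $0$ between $v$ and $w$, and $2$ just after $w$. After multiplying $v$ and $w$ by positive rationals, we have
\[
 \langle u_1-u_0,v\rangle=\langle u_2-u_0,w\rangle=0,\qquad
 \langle u_1-u_0,w\rangle=\langle u_2-u_0,v\rangle=-1 .
\]
Put $p=cv-w$ and $p'=cw-v$. For large $c$, these are positive multiples of points on the line just outside the two breakpoints. So there is a constant $c_u$ such that, for $c\geq c_u$, all entries of $p$ and $p'$ are at least one and the actions $0,1,2$ attain $\varphi$ between $p$ and $p'$.

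\paragraph{Embedding the two-state instance.}
Take $\kappa=\lceil25/\gamma\rceil$ and $c=\lceil\max\{c_u,42\kappa^{30}\}\rceil$. With $\sigma_1,\sigma_2$ from~\eqref{eq:pair}, let $\omega_i=p_i\sigma_1+p'_i\sigma_2$. Delete all actions except $0,1,2$, and subtract the payoff operator of action $0$. This gives
\[
 \Opt_u(\omega)=\sum_iu_0(i)\tr\omega_i+V_c(\sigma_1,\sigma_2).
\]
The traces $\tau_i=\tr\omega_i$ are known, and $\tau=\max_i\tau_i$ lies between $d$ and $d\poly(m)$. Define states
\[
 \rho_i=\frac1\tau\Big(\omega_i\oplus(\tau-\tau_i)\,|i\rangle\langle i|\otimes\frac{I_d}d\Big),
\]
padding the dimension to a power of two. Additivity under direct sums gives
\[
 \tau\Opt_u(\rho)=\Opt_u(\omega)+\sum_i(\tau-\tau_i)\max_au_a(i).
\]

By Proposition~\ref{prop:abstain}, $\tau\Opt_u(\rho)$ is a known number minus $8\kappa^{-5}\val(H)$. The error is at most $100\kappa^{-6}d\leq4\kappa^{-5}\gamma d$. True and false sentences are thus separated by an inverse-polynomial gap. False sentences have the larger value, which suffices because $\PSPACE$ is closed under complement.

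Finally, $\sigma_1=SS^\dagger$ for the encodable matrix $S=G^{1/2}(W^2\oplus0)$, and likewise for $\sigma_2$. Each $\rho_i$ is therefore a known mixture of three efficiently preparable states. The dimension is $O(d)$ and $d\rho_i$ is encodable, so the instance can be made flat. This proves Theorem~\ref{thm:dichotomy}.\qed

\subsection{Proof of Theorems~\ref{thm:information} and~\ref{thm:laconic}}

\paragraph{Accessible information.}
The states~\eqref{eq:six} are efficiently preparable. Hardness follows from Proposition~\ref{prop:six}, with $\eta$ a sufficiently small constant multiple of $\gamma$.

For membership, recall that $\Iacc-\log_26$ is the optimal payoff when an action is a distribution $\hat p$ on the six labels and the reward is $\log_2\hat p(i)$. Restrict the entries of $\hat p$ to positive multiples of $1/L$. Every distribution $p$ has such a $\hat p$ with $\hat p\geq(1-6/L)p$ entrywise, so the restriction costs $O(1/L)$. The rewards now lie in $[-\log_2L,0]$. For a suitable $L=O(1/\eps)$, the verifier above, with rescaled rewards, has an inverse-polynomial gap. Fact~\ref{fact:qip} applies.

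\paragraph{Conditional min-entropy.}
Take $K$ from Proposition~\ref{prop:qubit} with $\kappa=\lceil2/\gamma\rceil$. Choose an inverse polynomial $\eta$ with $\eta\|K\|\leq1/2$, and let $\rho_{AB}=(I+\eta K)/\tr(I+\eta K)$. This state is efficiently preparable. Since $\dim B=4d$,
\[
 2^{-H_{\min}(A|B)}=\frac{4d+\eta\qval(K)}{8d+\eta d\tr B_0}.
\]
The denominator is known and lies in $[4d,12d]$. For a qubit $A$, the left side always lies in $[1/2,2]$, so taking logarithms changes gaps by only a constant factor. This proves hardness.

For membership, the verifier sends $B$, receives a qubit, and tests whether it forms an EPR pair with $A$. The maximum acceptance probability is $\frac12\,2^{-H_{\min}(A|B)}$~\cite{KRS09}. Fact~\ref{fact:qip} completes the proof of Theorem~\ref{thm:information}.

\paragraph{One-symbol answers.}
For the trit protocol, the verifier sends halves of $\log_2d$ EPR pairs. After the answer, the states it can hold are exactly $\frac1d\sum_a|a\rangle\langle a|\otimes M_a$, where $M$ is a three-outcome POVM. On answer $a$, it runs the Hadamard test for a block encoding of $H_a$, with a common polynomial normalization $\alpha$. The accepting operator is $(I+H_a/\alpha)/2$. The maximum acceptance probability is therefore
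\[
 \frac12+\frac{\val(H)}{2\alpha d}.
\]

For the qubit protocol, the verifier sends halves of $\log_2(4d)$ EPR pairs. After the answer, the states it can hold are exactly $J/(4d)$ with $J\succeq0$ and $\tr_1J=I$. The Hadamard test for a block encoding of $K$ with normalization $\alpha$ has maximum acceptance probability $\frac12+\qval(K)/(8\alpha d)$.

Both protocols have an inverse-polynomial gap. The converse is Fact~\ref{fact:qip}, which proves Theorem~\ref{thm:laconic}.\qed

\subsection{Proof of Theorem~\ref{thm:query}}

We simulate queries by communication~\cite{BCW98}, as Aaronson and Wigderson do for low-degree extensions~\cite{AW09}. Alice and Bob hold functions $z,z':\{0,1\}^m\to\{0,1\}$. Deciding with bounded error whether $z(x)=z'(x)=1$ for some $x$ requires $\Omega(2^{m/2})$ qubits of communication~\cite{Raz03}.

Let $\tilde z,\tilde z'$ be the multilinear extensions over $\F_q$. Apply Corollary~\ref{cor:triple} to $f=\tilde z\tilde z'$, with every quantifier existential, and set $\rho_a=(I+H_a/3)/d$. The numbers $\theta$ and $\gamma$ do not depend on $z$ or $z'$. By~\eqref{eq:pguess}, approximating $\pg$ to error $\gamma/10$ solves the communication problem.

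A quantum query to a row of $d\rho_a$ can be implemented with $\poly(m)$ quantum queries to $f$. Alice simulates each of these with $O(m\log q)$ qubits of communication. She sends Bob the point and a blank register, receives them back with $\tilde z'(x)$ filled in, computes $f(x)$, and repeats the exchange to erase Bob's value. Any algorithm therefore needs $2^{m/2}/\poly(m)$ row queries.

Choose a constant $C$ such that $\gamma/10\geq m^{-C}$ for all $m\geq2$. Given $\eps$, take $m=\lfloor\eps^{-1/C}\rfloor$. The number of qubits and the number of nonzero entries per row are $\poly(1/\eps)$. For sufficiently small $\eps$, the query bound exceeds $2^{\eps^{-1/(2C)}}$.\qed

\end{document}
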